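# A TWO-STEP PROOF OF THE DETECTION LOWER BOUND FOR GROUP-LEVEL RESIDUAL TRANSFER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When target labels are scarce, no procedure can learn which of two user groups needs the larger transfer coefficient. The main theorem of the paper on Granularity-Selected Residual Transfer (GSRT) quantifies this. In the worst case, every procedure keeps at least a fraction $1-h\sqrt{\mathcal I_h}$ of the excess risk of the global coefficient, where $h$ measures heterogeneity and $\mathcal I_h$ the information in the labels. The existing proof passes through Le Cam's method, Pinsker's inequality and a Taylor expansion of the Kullback–Leibler divergence. We instead run the procedure on labels from the global model, which lies midway between the two hypotheses, and apply Cauchy–Schwarz once. What remains is a sum of two terms for each row. The proof keeps every assumption unchanged and raises the fraction to $e^{-h^2\mathcal I_h}$.

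## 1 INTRODUCTION

A predictor of a rare event can borrow from a related task by adding a multiple of that task's score to its own logit. The multiple may be shared by all users or fitted group by group. Anonymous (2027, Theorem 3.4) shows that group coefficients cannot help much until the labels carry enough information. The theorem compares two hypotheses, in which the two group coefficients deviate from a global value by $(+h,-h)$ or by $(-h,+h)$.

The original proof compares these hypotheses with each other. It converts risk into total variation, converts total variation into KL divergence, and expands that divergence at an unknown intermediate logit. It must then move the curvature from that logit back to the global one, where $\mathcal I_h$ is defined.

Starting at the global logit removes all four operations. Under the global model, a procedure is on average far from one of the two hypotheses. A change of measure carries this error to that hypothesis, at a price that can be computed exactly. This gives two things.

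- **A shorter proof.** Its tools are the triangle inequality, Cauchy–Schwarz and $1+x\le e^x$. It invokes no lemma of the GSRT paper and no result from information theory (Appendix B.1).
- **A stronger conclusion at no extra cost.** The bound is positive at every budget. Half of the excess risk is unavoidable up to $h^2\mathcal I_h=\log 2$, where the original bound reaches $\frac14$ (Section 3.2).

## 2 RELATED WORK

**Two-point bounds.** The statement and the two hypotheses are due to Anonymous (2027), whose Appendix B.8 is the only earlier proof we know. It follows the reduction to testing of Le Cam (1973), presented in Tsybakov (2009, Chapter 2). For quadratic loss there is a sharper route through the Le Cam divergence and the Hellinger distance (Polyanskiy & Wu, 2025, Chapter 31). Section 4 compares our proof with both.

**Change of measure.** Bounding risk by Cauchy–Schwarz against a likelihood ratio goes back to Hammersley (1950) and Chapman & Robbins (1951). It also underlies the constrained risk inequality of Brown & Low (1996). The argument closest to ours is that of Duchi & Ruan (2018, Section 5.1), who combine a triangle-type inequality for the square root of the loss with a change of measure from one hypothesis to the other. Our Step 1 is their argument with a third law as the reference, a device also used by Guntuboyina (2011). The resulting inequality is a two-point form of the bound of Weiss & Weinstein (1985), and we do not claim it as new.

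**Logistic calculations.** The identity in Step 2 is a Bernoulli instance of the closed form for $\chi^2$ divergences in exponential families (Nielsen & Nock, 2014). The comparison of weights in Appendix B.2 is the one used by Anonymous (2027), and reflects the self-concordance of the logistic loss (Bach, 2010). We verify both directly. Our contribution is the observation that, with the global model as the reference, these elementary devices produce $\mathcal I_h$ immediately and prove the whole theorem.

## 3 METHOD AND THEORY

### 3.1 PROBLEM

Let $\sigma(z)=1/(1+e^{-z})$, so that $\sigma'=\sigma(1-\sigma)$. Rows $t=1,\dots,N$ have fixed base logits $b_t$, residuals $r_t$ and groups $g_t\in\{1,2\}$. Fix $\bar\lambda\in\mathbb R$ and $h\ge0$. For a sign $s=\pm$, put

$$\alpha^s=(\bar\lambda+sh,\ \bar\lambda-sh).$$

Under hypothesis $s$, with law $P_s$, the labels are independent and $y_t\sim\mathrm{Bern}(\sigma(b_t+\alpha^s_{g_t}r_t))$. Write $z_t=b_t+\bar\lambda r_t$ for the global logit, and define

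$$\mathcal I_h=\sum_{t=1}^N\sigma'(z_t)\,r_t^2\,e^{h|r_t|}.$$

A controller $\lambda(X)$ is scored on an evaluation row $(X,G,b,r)$, whose group $G$ equals $g$ with probability $\pi_g$. Set

$$w^0=\sigma'(b+\bar\lambda r)^2,\qquad m_g^0=\mathbb E[w^0r^2\mid G=g]<\infty,\qquad \bar m^0=\sum_g\pi_gm_g^0 .$$

Let $\lambda_g=\mathbb E[w^0r^2\lambda(X)\mid G=g]/m_g^0$ be the weighted group mean of the controller, with any value allowed if $m_g^0=0$. The detection surrogate and the truth-weighted surrogate are

$$Q_s^0(\lambda)=\sum_g\pi_gm_g^0(\lambda_g-\alpha_g^s)^2,\qquad Q_s(\lambda)=\mathbb E\big[\sigma'(b+\alpha_G^sr)^2\,r^2\,(\lambda(X)-\alpha_G^s)^2\big].$$

A procedure maps the labels to a controller $\hat\lambda$. It may be randomized, and it may know everything except $s$.

### 3.2 THE DETECTION BOUND

**Theorem 3.1** (Detection lower bound)**.** *(a) Every procedure satisfies*

$$\max_s\mathbb E_s\big[Q_s^0(\hat\lambda)\big]\;\ge\;e^{-h^2\mathcal I_h}\,h^2\bar m^0\;\ge\;\big(1-h\sqrt{\mathcal I_h}\big)\,h^2\bar m^0. \tag{1}$$

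*(b) If $|r|\le B$, both lower bounds hold for $Q_s$ after multiplication by $e^{-2hB}$.*

The outer inequality of Eq. (1), together with part (b), is Theorem 3.4 of Anonymous (2027). That theorem takes $\pi_1=\pi_2$, which the proof does not need. Ignoring the labels and returning $\bar\lambda$ costs $h^2\bar m^0$, so no procedure saves more than half of this cost under both hypotheses when $h^2\mathcal I_h\le\log2$.

The proof has two steps (Appendix B.1). With $P_0$ the law of the labels at the global logits, Step 1 finds a hypothesis $s$ whose risk is at least $h^2\bar m^0\big/\sum_yP_0(y)^2/P_s(y)$. Step 2 evaluates this sum row by row.

## 4 COMPARISON WITH EXISTING ARGUMENTS

Table 1 lists what each route to part (a) must establish. The middle column is the textbook refinement for quadratic loss, adapted to this problem.

Table 1: Ingredients of three proofs of part (a).

| Task | Anonymous (2027) | Hellinger route | This paper |
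|---|---|---|---|
| Separate the hypotheses | Parallelogram law | Minimize a likelihood-weighted quadratic | Triangle inequality |
| Bound the risk | Le Cam's bound by total variation | Rewrite the minimum as a Le Cam divergence | Cauchy–Schwarz |
| Reach a quantity that splits over rows | Pinsker's inequality | Compare with the Hellinger distance, then pass to the affinity | Not needed |
| Treat one row | Taylor's theorem with Lagrange remainder | Estimate a sum of square roots | Add two terms and use $1+x\le e^x$ |
| Return to the global logit | Lipschitz bound on $\log\sigma'$ | Rewrite the affinity at $z_t$ | Not needed |
| Fraction obtained | $1-h\sqrt{\mathcal I_h}$ | $1-h^2\mathcal I_h$ | $e^{-h^2\mathcal I_h}$ |

The main saving is in the third row. Both earlier routes first reach a divergence that does not split over independent labels, and so need a second inequality to replace it. The sum produced by Cauchy–Schwarz is already a product.

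## 5 CONCLUSION

The detection bound follows from one change of measure, starting at the global model. The same calculation explains the factor $e^{h|r_t|}$ in $\mathcal I_h$, which comes from the identity $e^a+e^{-a}-2=e^{|a|}(1-e^{-|a|})^2$.

## A NOTATION

Table 2: Symbols used in the proofs, in addition to those of Section 3.1.

| Symbol | Meaning |
|---|---|
| $P_0$, $\mathbb E_0$ | law and expectation for independent labels $y_t\sim\mathrm{Bern}(\sigma(z_t))$ |
| $\sum_y$ | sum over $y\in\{0,1\}^N$, on which $P_0$, $P_+$ and $P_-$ are positive |
| $\lVert v\rVert$ | the seminorm $(\sum_g\pi_gm_g^0v_g^2)^{1/2}$ on $\mathbb R^2$ |

Inside the seminorm a controller stands for its pair of group means, so that $Q_s^0(\lambda)=\|\lambda-\alpha^s\|^2$.

## B PROOFS AND DERIVATIONS

### B.1 PROOF OF THEOREM 3.1(a) (DETECTION SURROGATE)

**Step 1 (start at the global model).** By the triangle inequality,

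$$\|\hat\lambda-\alpha^+\|+\|\hat\lambda-\alpha^-\|\ge\|\alpha^+-\alpha^-\|=2h\sqrt{\bar m^0}.$$

Hence $\mathbb E_0\|\hat\lambda-\alpha^s\|\ge h\sqrt{\bar m^0}$ for some sign $s$. For this sign, Cauchy–Schwarz gives

$$h^2\bar m^0\le\Big(\mathbb E_s\Big[\|\hat\lambda-\alpha^s\|\,\frac{P_0(y)}{P_s(y)}\Big]\Big)^2\le\mathbb E_s\big[Q_s^0(\hat\lambda)\big]\,\sum_y\frac{P_0(y)^2}{P_s(y)}. \tag{2}$$

**Step 2 (one row).** By independence, the last sum is a product over rows. Consider a row with logit $z=z_t$ under $P_0$ and $z+a$ under $P_s$, so that $|a|=h|r_t|$. Put $p=\sigma(z)$. Since $p^2e^{-z}=(1-p)^2e^{z}=p(1-p)=\sigma'(z)$, the factor of this row is

$$\begin{aligned}
p^2(1+e^{-z-a})+(1-p)^2(1+e^{z+a})&=1+\sigma'(z)\,(e^a+e^{-a}-2)\\
&=1+\sigma'(z)\,e^{|a|}(1-e^{-|a|})^2\\
&\le\exp\big(\sigma'(z)\,e^{|a|}a^2\big),
\end{aligned} \tag{3}$$

where we used $0\le1-e^{-|a|}\le|a|$ and $1+x\le e^x$. The product is therefore at most $e^{h^2\mathcal I_h}$, and Eq. (2) gives the first inequality of Eq. (1). The second holds because $e^{-x^2}\ge\max(1-x^2,0)\ge1-x$ for $x\ge0$. □

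### B.2 PROOF OF THEOREM 3.1(b) (TRUTH-WEIGHTED SURROGATE)

From $1/\sigma'(z)=2+e^z+e^{-z}$ we get $\sigma'(z+a)\ge e^{-|a|}\sigma'(z)$. When $|r|\le B$, every controller therefore satisfies

$$Q_s(\lambda)\ge e^{-2hB}\,\mathbb E\big[w^0r^2(\lambda(X)-\alpha_G^s)^2\big]\ge e^{-2hB}\,Q_s^0(\lambda).$$

The second inequality holds because, in each group, a weighted mean square is at least the square of the weighted mean. Now apply part (a). □

**Remarks.** The proofs above do not depend on the following observations.

(i) *The constant in the exponent is optimal.* Take one row per group, with $z_1=z_2=0$, $r_1=1$ and $r_2=0$. By Eq. (3), the sum in Eq. (2) is $\cosh^2(h/2)$. Put $\tau=\tanh(h/2)$, and return $(\bar\lambda+\theta,\bar\lambda-\theta)$ with $\theta=h\tau(2y_1-1)$. Since $\mathbb E_s[2y_1-1]=s\tau$, the risk under either hypothesis is

$$h^2\bar m^0(1-\tau^2)=h^2\bar m^0/\cosh^2(h/2),$$

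so Eq. (2) is an equality. As $h\to0$, both $\log\cosh^2(h/2)$ and $h^2\mathcal I_h$ are asymptotic to $h^2/4$. Thus $e^{-h^2\mathcal I_h}$ cannot be replaced by $e^{-ch^2\mathcal I_h}$ for any $c<1$.

(ii) *The reference law matters.* If the other hypothesis is the reference, as in Duchi & Ruan (2018), the row factor becomes $1+\sigma'(z-a)(e^{2a}+e^{-2a}-2)$. For rare labels and large $|a|$, its second term can be of order $\sigma'(z)e^{3|a|}$, which $\mathcal I_h$ does not control.

(iii) *Relation to the affinity.* Let $\rho=\sum_y\sqrt{P_+(y)P_-(y)}$. The global logits are the averages of the logits under the two hypotheses, so $P_0=\sqrt{P_+P_-}/\rho$ and the sum in Eq. (2) equals $\rho^{-2}$. Step 1 thus gives the bound $\rho^2h^2\bar m^0$, which is the Weiss–Weinstein form mentioned in Section 2. The Hellinger route of Table 1 gives the smaller fraction $2\rho-1$, which is at least $1-h^2\mathcal I_h$ by Step 2.
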